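# Sharp Horizon Conditions for Hybrid MPC without Persistent Flows or Jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model predictive control (MPC) of hybrid systems, as formulated by Sanfelice and Altın, optimizes over a staircase of terminal hybrid times. When the jump cost or the flow cost vanishes, their stability theorem assumes that closed-loop solutions flow or jump persistently. We determine the horizons for which this assumption can be dropped. The results are worst-case over solvable problems in which the terminal set is a neighborhood of the target, the terminal cost decreases with a margin, and optimal predictions that start away from the target end away from it.

The jump cost is dispensable if and only if the control horizon exceeds the tallest riser of the staircase. The flow cost is dispensable if and only if the control horizon exceeds the widest tread. For zero stage costs and an exponentially decreasing terminal cost, we find the exact worst-case convergence rate. We also give a switched linear system with three commuting Hurwitz modes for which rectangular horizons with at least three jumps, re-optimized after each jump, produce nonconvergent Zeno solutions. Every strictly decreasing staircase stabilizes the same system.

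## I. Introduction

### A. Background and Motivation

Sanfelice and Altın [1], building on [2]–[4], develop MPC for hybrid plants

$$
\mathcal H:\quad
\begin{cases}
\dot x=f(x,u), & (x,u)\in C,\\
x^+=g(x,u), & (x,u)\in D.
\end{cases}
\tag{1}
$$

Their prediction horizon is a staircase in the plane of flow time and jump count. They propose a rectangular and a diagonal staircase, and their stability theorem does not distinguish between the two.

That theorem [1, Section VI] has three cases:

- (AS1) The flow cost $L_C$ and the jump cost $L_D$ are both positive definite.
- (AS2) $L_D$ is positive definite, and every solution generated by MPC has persistent jumps.
- (AS3) $L_C$ is positive definite, and every such solution has persistent flows.

A zero jump cost is a natural choice; see, e.g., the simulations in [5]. However, unless the plant itself enforces persistence, the last two cases require knowledge of the closed loop being designed. This paper asks when the horizon can replace that knowledge.

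In discrete-time MPC, semidefinite costs are commonly treated through detectability [6], [7], and exact conditions for feasibility and cost descent are given in [8]. Excessive switching is usually prevented by dwell-time constraints [9] or by a penalty [10]. We use neither.

Our sufficiency proofs combine the standard shift argument [11] with the idea behind fake Riccati equations [12], [13]: the gain from lengthening the horizon acts as an additional stage cost. Worst-case systems and the benefit of longer control horizons appear in [14], for discrete-time MPC without terminal conditions. The new feature in hybrid time is that a shifted staircase can overlap the original one, in which case the gain can be zero.

### B. Contributions

The general results concern problems satisfying Assumptions 1–3 below. Compared with [1], the main additions are a margin in the terminal inequalities, a terminal set that is a neighborhood of the target, and condition P4 of [1].

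1. We give necessary and sufficient conditions on the prediction and control horizons for dropping either stage cost, or both, with no persistence assumption (Theorem 1). Diagonal horizons can satisfy them. Rectangular horizons never do.
2. With unrestricted re-optimization times, no staircase avoiding the origin allows persistence to be removed from (AS2) or (AS3) (Corollary 1).
3. For zero stage costs and exponential terminal decrease, we obtain the exact worst-case contraction per re-optimization (Theorem 2). Lengthening the horizon in only one direction drives the guaranteed rate to zero (Corollary 2).
4. Suppose the terminal feedback can always jump immediately or flow for a fixed time. Then strictly decreasing staircases, and no others, make the jump cost dispensable for unrestricted re-optimization times (Theorem 3).
5. We show that the horizon shape decides between Zeno behavior and stability for a switched linear plant with quadratic costs (Proposition 2).

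### C. Organization of the Paper

Section II recalls hybrid MPC, and Section III states the assumptions. Section IV studies the horizon and the value function, and constructs a worst-case plant. Section V contains the stability results. Section VI presents examples, and Section VII concludes.

## II. Background on Hybrid MPC

Hybrid times are elements of $\mathbb R_{\ge0}\times\mathbb N$, ordered componentwise by $\preceq$. The distance from $x$ to the closed target set $\mathcal A$ is $|x|_{\mathcal A}$. A stage cost is *positive definite* if it is bounded below by a class-$\mathcal K$ function of $|x|_{\mathcal A}$.

### A. Hybrid Control Systems

A solution pair $(x,u)$ to (1) is defined on a hybrid time domain [1], [15]. On each interval of flow, $x$ is locally absolutely continuous, $u$ is measurable and locally essentially bounded, and the first line of (1) holds almost everywhere. The second line holds at each jump. When solutions are cut or concatenated, input values at isolated instants of flow are redefined as needed.

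A solution is *complete* if its domain is unbounded. It has *persistent flows* if the domain is unbounded in $t$, and *persistent jumps* if it is unbounded in $j$. It is *Zeno* if it is complete and $t$ is bounded.

As in [1], $C$ is closed, and the initial state and the input determine the state trajectory. We write $S$ for the projection of $C\cup D$ onto the state space. A static feedback $\kappa=(\kappa_C,\kappa_D)$ gives the closed loop $\mathcal H_\kappa=(C_\kappa,f_\kappa,D_\kappa,g_\kappa)$.

### B. Horizons and the Optimal Control Problem

A *staircase* is a set

$$
\mathcal T=\bigcup_{j=0}^{J}[t_{j+1},t_j]\times\{j\},
\qquad t_0\ge t_1\ge\dots\ge t_{J+1}=0.
$$

Throughout, $J\ge1$ and $t_1>0$, which means that $(0,0)\notin\mathcal T$. The staircase is *strictly decreasing* if $t_0>\dots>t_J$. The region under it is

$$
\mathcal R=\{(t,j): j\le J,\ 0\le t\le t_j\}.
$$

The two constructions in [1] are the *rectangle* and the *diagonal* (with $h=1$ there):

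$$
\{(t,j):\max\{t/T,\,j/N\}=1\},
\qquad
\{(t,j):H\le t+hj\le H+h\}.
$$

Fix a prediction horizon $\mathcal T$, a terminal set $X\subset S$, and nonnegative costs $L_C,L_D,V$. A *plan* is a solution pair with compact domain whose terminal time $q$ satisfies $q\in\mathcal T$ and $x(q)\in X$. For $p$ in its domain, let $\ell(p)$ be the integral of $L_C$ plus the sum of $L_D$ accumulated up to $p$. The cost of the plan is $\ell(q)+V(x(q))$.

A state $\xi$ is *feasible* if a plan starts there. The infimal cost of such plans is $\mathcal J^*(\xi)$.

### C. Receding Horizon Implementation

From the state $\xi_i$, the algorithm selects an optimal plan $(x_i,u_i)$ and applies it up to a nonzero hybrid time $p_i=(s_i,k_i)$. It then sets $\xi_{i+1}=x_i(p_i)$. A complete solution obtained in this way is an *MPC solution*.

Under the *free schedule*, used in the stability theorem of [1], the $p_i$ are otherwise arbitrary. Under a *control horizon*, which is a staircase $\mathcal T_c\subset\mathcal R$, we require $p_i\in\mathcal T_c$. Its intercepts are

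$$
T_c=\min\{t:(t,0)\in\mathcal T_c\},
\qquad
N_c=\min\{j:(0,j)\in\mathcal T_c\}.
$$

MPC is *stabilizing* if the following hold:

- (E) An MPC solution exists from every point of $S$ sufficiently close to $\mathcal A$.
- (S) For each $\epsilon>0$ there is $\delta>0$ such that MPC solutions starting within $\delta$ of $\mathcal A$ stay within $\epsilon$.
- (A) Along every MPC solution, $|x(t,j)|_{\mathcal A}\to0$ as $t+j\to\infty$.

**Example 1 (Switched Linear Plant).** Let $z=(z_0,z_1,z_2)\in\mathbb R^3$, with standard basis $e_0,e_1,e_2$, and let $\sigma\in\{0,1,2\}$. The flows are $\dot z=A_\sigma z$, where

$$
A_0=-I,\qquad A_1=-I-e_1e_0^\top,\qquad A_2=-I-e_2e_0^\top.
$$

At any time, a jump $\sigma^+=u\ne\sigma$ may change the mode, leaving $z$ unchanged. The three matrices commute and are Hurwitz. We take $\mathcal A=\{z=0\}$, $X=S$, and

$$
L_C=|z|^2,\qquad L_D=0,\qquad V=2|z|^2.
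$$

## III. Main Assumptions

**Assumption 1.** An optimal plan exists from every feasible state. The set $X$ contains $\mathcal A$ and, for some $\varepsilon>0$, every $x\in S$ with $|x|_{\mathcal A}\le\varepsilon$. There are $\alpha_1,\alpha_2\in\mathcal K_\infty$ such that $\alpha_1(|x|_{\mathcal A})\le V(x)\le\alpha_2(|x|_{\mathcal A})$ on $X$.

**Assumption 2.** There is a feedback $\kappa$ such that solutions to $\mathcal H_\kappa$ from $X$ stay in $X$, and a complete one starts at each point of $X$. The function $V$ is continuously differentiable near the closure of $X\cap C_\kappa$. For some $\gamma>1$ and $\rho\in\mathcal K$,

$$
\begin{aligned}
\langle\nabla V(x),f_\kappa(x)\rangle
&\le-\max\{\gamma L_C(x,\kappa_C(x)),\ \rho(V(x))\}
&&\text{on }X\cap C_\kappa,\\
V(g_\kappa(x))-V(x)
&\le-\max\{\gamma L_D(x,\kappa_D(x)),\ \rho(V(x))\}
&&\text{on }X\cap D_\kappa.
\end{aligned}
\tag{2}
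$$

**Assumption 3.** There is $\alpha\in\mathcal K$ such that every optimal plan, with terminal time $q$, satisfies $|x(q)|_{\mathcal A}\ge\alpha(|x(0,0)|_{\mathcal A})$.

A plant, target, terminal set, and costs satisfying these assumptions are called *admissible data* for $\mathcal T$. Either stage cost may be zero. We say that $\kappa$ has *rates* $a,b>0$ if, on the sets in (2),

$$
\langle\nabla V,f_\kappa\rangle\le-aV,
\qquad V\circ g_\kappa\le e^{-b}V.
$$

**Remark 1.** Suppose $V$ satisfies the bounds in Assumption 1 and the terminal inequalities of [1] with positive definite stage costs. Then $\gamma V$ satisfies (2) for every $\gamma>1$, and it still does after either stage cost is deleted.

Assumption 3 is condition P4 of [1, Section V-D] with a class-$\mathcal K$ bound. It holds whenever $|x|_{\mathcal A}$ can decay at most exponentially in $t+j$. The neighborhood condition in Assumption 1 serves to bound $\mathcal J^*$ near $\mathcal A$. All our counterexamples have $X=S$.

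**Example 2 (Switched Linear Plant, revisited).** In every mode of Example 1,

$$
-3|z|^2\le\frac{d}{dt}|z|^2\le-|z|^2.
\tag{3}
$$

Hence the feedback that never switches satisfies Assumption 2 with $\gamma=2$ and $\rho(v)=v$. The lower bound in (3) gives Assumption 3. Optimal plans exist because there are finitely many mode sequences, each with a compact set of switching and terminal times. The data are therefore admissible for every staircase.

## IV. Properties of the Optimal Control Problem

### A. Geometry of the Horizon

**Lemma 1.** *Let $r\in\mathcal R$, and let $E$ be a hybrid time domain with $r+E\not\subset\mathcal R\setminus\mathcal T$, for instance an unbounded one. Then $r+E$ meets $\mathcal T$. Moreover, the domain of every plan meets every control horizon.*

*Proof.* We have $\mathcal R\setminus\mathcal T=\{(t,j):j<J,\ t<t_{j+1}\}$. A jump from this set lands in $\mathcal R$. A flow can leave it only through $(t_{j+1},j)\in\mathcal T$. This proves the first claim.

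Let $\mathcal R_c$ be the region under $\mathcal T_c$. If $(t,j)\in\mathcal R_c\setminus\mathcal T_c$, then $(t',j+1)\in\mathcal T_c\subset\mathcal R$ for some $t'>t$, so $(t,j)\notin\mathcal T$. Thus no plan ends in $\mathcal R_c\setminus\mathcal T_c$. Apply the first claim to $\mathcal T_c$. ∎

**Definition 1.** The *tread* and *riser* of $\mathcal T$ are

$$
\Delta_T=\max_{0\le j\le J}(t_j-t_{j+1}),
\qquad
\Delta_N=\max\{k:(t,j),(t,j+k)\in\mathcal T\text{ for some }t,j\}.
$$

Given $a,b>0$, write $\|(t,j)\|=at+bj$. The *clearance* of $p\in\mathcal R$ is

$$
d(p)=\min\{\|\omega\|:\ q\in\mathcal T,\ p\preceq q,\ \omega\in\mathbb R_{\ge0}\times\mathbb N,\ q-p+\omega\in\mathcal T\}.
\tag{4}
$$

The clearance is the shortest extension that can return a plan to the horizon after its initial part $p$ has been applied. The triples $(p,q,\omega)$ in (4) form a compact set, and $\omega=p$ is always allowed. Hence the minimum exists and $d$ is lower semicontinuous.

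Every staircase has $\Delta_T>0$ and $\Delta_N\ge1$. The rectangle has $(\Delta_T,\Delta_N)=(T,N)$. The diagonal has $(\Delta_T,\Delta_N)=(h,1)$, whatever its length.

**Lemma 2.** *We have $d(p)=0$ if and only if $p=(s,0)$ with $s\le\Delta_T$, or $p=(0,k)$ with $k\le\Delta_N$.*

*Proof.* Write $p=(s,k)$. Then $d(p)=0$ means that $(t,j)$ and $(t-s,j-k)$ both belong to $\mathcal T$ for some $(t,j)$. For $k=0$, this is possible exactly when $s\le\Delta_T$. For $k\ge1$, it implies

$$
t-s\ge t_{j-k+1}\ge t_j\ge t,
$$

so $s=0$. Vertical sections of $\mathcal T$ are intervals of integers, so the possible values of $k$ are those with $k\le\Delta_N$. ∎

### B. Decreasing Properties of the Value Function

**Lemma 3.** *Let the data be admissible, and set $\alpha^*=\alpha_1\circ\alpha$. Every point of $X$ is feasible, and $\mathcal J^*\le V$ on $X$. Let $(x,u)$ be an optimal plan with terminal time $q$, let $\nu=V(x(q))$, and let $p\in\operatorname{dom}x$. Then $x(p)$ is feasible and the following hold.*

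1. *$\mathcal J^*(x(0,0))\ge\nu\ge\alpha^*(|x(0,0)|_{\mathcal A})$.*
2. *Let $\phi$ be a complete solution to $\mathcal H_\kappa$ from $x(q)$. For each $\omega\in\operatorname{dom}\phi$ with $q-p+\omega\in\mathcal R$,*
$$
\mathcal J^*(x(p))\le\mathcal J^*(x(0,0))-\ell(p)-(1-\gamma^{-1})\bigl(\nu-V(\phi(\omega))\bigr).
\tag{5}
$$
*Some such $\omega$ satisfies $\|\omega\|\ge d(p)$.*
3. *If $p'\preceq p$ belongs to $\operatorname{dom}x$ and $x(p')\in X$, then $\mathcal J^*(x(p))\le V(x(p'))$.*

*Proof.* By (2), the stage cost accumulated along a solution to $\mathcal H_\kappa$ is at most $\gamma^{-1}$ times the decrease of $V$. By Lemma 1, a complete such solution from $X$ can be truncated to a plan. This proves the claims about $X$. Item 1 follows from Assumptions 1 and 3.

For item 2, Lemma 1 gives $\omega'\succeq\omega$ in $\operatorname{dom}\phi$ with $q-p+\omega'\in\mathcal T$. Follow $x$ from $p$ to $q$, and then follow $\phi$ up to $\omega'$. This is a plan from $x(p)$ whose cost is at most

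$$
\mathcal J^*(x(0,0))-\ell(p)-\nu+\gamma^{-1}\bigl(\nu-V(\phi(\omega'))\bigr)+V(\phi(\omega')).
$$

Since $V(\phi(\omega'))\le V(\phi(\omega))$, inequality (5) follows. The choice $\omega=(0,0)$ is always allowed, and the corresponding $\omega'$ satisfies $\|\omega'\|\ge d(p)$.

For item 3, follow $x$ up to $p'$ and then apply $\kappa$ until $\mathcal T$ is reached. This gives $\mathcal J^*(x(0,0))\le\ell(p')+V(x(p'))$. Combine this with (5) and $\ell(p')\le\ell(p)$. ∎

The last term in (5) is controlled by

$$
\nu-V(\phi(t,j))\ge\min\{\nu/2,\ (t+j)\rho(\nu/2)\}.
\tag{6}
$$

Indeed, either $V$ has fallen below $\nu/2$, or it has decreased by at least $\rho(\nu/2)$ per second and per jump.

### C. A Worst-Case Plant

The next result shows that the clearance is all that the terminal feedback can guarantee.

**Proposition 1.** *Given a staircase $\mathcal T$, constants $a,b>0$, and a nonzero $p=(s,k)\in\mathcal R$, there are admissible data with the following properties.*

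1. *The sets $C,D$ are closed, $f,g$ are continuous, $\mathcal A$ is compact, $X=S$, $V=|x|_{\mathcal A}$, and $L_C=L_D=0$. Moreover, $\mathcal J^*\ge cV$ for some $c>0$.*
2. *The feedback $\kappa$ has rates $a,b$. Every complete solution to $\mathcal H_\kappa$ has persistent flows and persistent jumps.*
3. *There are initial states outside $\mathcal A$, arbitrarily close to it, from which the choice $p_i\equiv p$ is possible whichever optimal plans are selected. This choice gives*
$$
|\xi_i|_{\mathcal A}\ge e^{-4a}e^{-i\,d(p)}|\xi_0|_{\mathcal A}
\qquad\text{for all }i.
\tag{7}
$$

*If $d(p)=0$, one may instead take $L_C=\frac a2|x|_{\mathcal A}$ when $s=0$, or $L_D=\frac12(1-e^{-b})|x|_{\mathcal A}$ when $k=0$.*

*Proof.* The plant offers a stabilizing *route* and a *loop* of hybrid length $p$. The loop gains slightly more than is lost by postponing the route.

Write $d=d(p)$. By (4), there are $q\in\mathcal T$ and $r=(\bar t,n)\in\mathcal T$ with

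$$
(0,0)\preceq q-p\preceq r,\qquad \|r\|-\|q-p\|=d.
$$

Choose a compact hybrid time domain that contains $q-p$ and ends at $r$. Let $0\le\tau_1\le\dots\le\tau_n\le\bar t$ be its jump times.

The state is $x=(z,y,\lambda,\tau,m)$, with

$$
z\ge0,\quad y\in[0,1],\quad\lambda\in\Lambda,\quad m\in\{0,\dots,n\},\quad\tau\in[\tau_m,\tau_{m+1}],
$$

where $\tau_0=-1$ and $\tau_{n+1}=\bar t+y$. We also require that $\lambda\in\Lambda_0$ or $(\tau,m)=(0,0)$. The compact sets $\Lambda_0\subset\Lambda$ and a point $\lambda_*\in\Lambda_0$ are specified below. Let $\mathcal A=\{z=0\}$, so that $V=z$. Components not mentioned in a rule stay constant.

*Step 1: The route.* The input $u=0$ is allowed when $\lambda\in\Lambda_0$. It gives the flow

$$
\dot\tau=1,\qquad\dot z=-az,
$$

and, when $\tau=\tau_{m+1}$, a jump with $z^+=e^{-b}z$. If $m<n$, this jump sets $m^+=m+1$. If $m=n$, it resets $(\tau,m)$ to $(-1,0)$.

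*Step 2: The loop.* Nonzero inputs are allowed only when $(\tau,m)=(0,0)$.

If $k\ge1$, write $\lambda=(\theta,l)$ and set

$$
\Lambda=(\{0\}\times\{1,\dots,k-1\})\cup([0,s]\times\{k\}),
\qquad\lambda_*=(s,k),\qquad\Lambda_0=\{\lambda_*\}.
$$

The input $u=1$ gives:

- at $\lambda_*$, the jump $\lambda^+=(0,1)$, $y^+=y/2$, $z^+=e^{\|p\|-b-d-2ay}z$;
- for $l<k$, the jump $l^+=l+1$, $z^+=e^{-b}z$;
- for $l=k$, the flow $\dot\theta=1$, $\dot z=-az$.

If $k=0$, let $\Lambda$ be the circle $\mathbb R/s\mathbb Z$, embedded in the plane. Set $\lambda_*=0$, $\Lambda_0=[0,s/2]$, and $\beta=(2\ln2)/s$. The loop consists of two flows:

- for $\lambda\in[0,s/2]$ and $u=1$: $\dot\lambda=1$, $\dot z=az$;
- for $\lambda\in[s/2,s]$ and $u=2$: $\dot\lambda=1$, $\dot y=-\beta y$, $\dot z=-(a+2d/s+4a\beta y)z$.

In both cases, a full lap from $\lambda_*$ takes hybrid time $p$ and acts as

$$
(z,y)\longmapsto(e^{-d-2ay}z,\ y/2).
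\tag{8}
$$

A lap incurs no stage cost under any of the choices in the statement. Until it first leaves $\Lambda_0$, it neither changes $y$ nor decreases $z$.

*Step 3: Admissibility.* Let $\kappa$ select the route when $\lambda\in\Lambda_0$, and the loop otherwise. Its complete solutions reach $\Lambda_0$ and then repeat the route forever. This proves item 2. It also gives Assumption 2 with $\gamma=2$ and $\rho(v)=\min\{a,1-e^{-b}\}v$.

For some $K$, all solutions satisfy $\dot z\ge-Kz$ and $z^+\ge e^{-K}z$. Since $\mathcal T$ is bounded, Assumption 3 holds and $\mathcal J^*\ge cV$. Existence of optimal plans is checked in the Appendix.

*Step 4: Every optimal plan begins with a lap.* Start from $(z,y,\lambda_*,0,0)$ with $z,y>0$. Let $G(\omega)$ be the accumulated stage cost plus terminal cost of following the route up to $\omega$, from $z=1$.

The function $G$ is positive and nonincreasing, and $\dot G\ge-aG$ during flows. Up to $r$, it does not depend on $y$. Moreover,

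$$
G(r)=e^{-d}G(q-p).
$$

Indeed, $G(\omega)=e^{-\|\omega\|}$ when both stage costs vanish, and otherwise $d=0$ and $r=q-p$.

One lap followed by the route up to $q-p$ is a plan with terminal time $q$. By (8), its cost is

$$
z\,e^{-2ay}G(r).
\tag{9}
$$

A plan that does not begin with a full lap is of one of two kinds.

First, it may end during the lap with $\lambda\notin\Lambda_0$. It is then a proper truncation of the plan just described. The remainder of that plan follows $\kappa$, which strictly reduces the total cost. So the truncation costs more than (9).

Second, it may take the route, possibly for zero time, before leaving $\Lambda_0$. The reset jump would land at a hybrid time $\succeq(\bar t+y,n+1)$. This is outside $\mathcal R$, because $n=J$ or $\bar t\ge t_{n+1}$. Hence the plan ends before the reset and costs at least

$$
z\,G(r+(y,0))\ge z\,e^{-ay}G(r),
$$

which again exceeds (9).

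Thus every optimal plan begins with a lap, after which the state has the same form as before. Starting from $y=1$ and iterating (8) gives (7), since $2a\sum_{i\ge0}2^{-i}=4a$. ∎

## V. Asymptotic Stability

### A. Necessary and Sufficient Conditions on the Horizons

**Theorem 1.** *Given a staircase $\mathcal T$ and a control horizon $\mathcal T_c$, MPC is stabilizing*

1. *for all admissible data with $L_C$ positive definite if and only if $N_c>\Delta_N$;*
2. *for all admissible data with $L_D$ positive definite if and only if $T_c>\Delta_T$;*
3. *for all admissible data if and only if $N_c>\Delta_N$ and $T_c>\Delta_T$.*

*Proof. Necessity.* If $N_c\le\Delta_N$, apply Proposition 1 with $p=(0,N_c)$ and positive definite $L_C$. If $T_c\le\Delta_T$, apply it with $p=(T_c,0)$ and positive definite $L_D$. In either case $d(p)=0$ by Lemma 2, so (7) contradicts (A). Since $p$ is the first point at which the lap meets $\mathcal T_c$, the failure also occurs if re-optimization always takes place at the first meeting.

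*Sufficiency.* Lemmas 1 and 3 show that the algorithm can be iterated from every feasible state. The resulting solution is complete because $\mathcal T_c$ is bounded away from the origin. This gives (E).

Set $W_i=\mathcal J^*(\xi_i)$. By Lemma 3, every state $x$ visited during the $i$th period satisfies

$$
\alpha^*(|x|_{\mathcal A})\le\mathcal J^*(x)\le W_i\le W_0.
\tag{10}
$$

Since $W_0\le\alpha_2(|\xi_0|_{\mathcal A})$ near $\mathcal A$, property (S) follows. For (A), it suffices to show that the nonincreasing sequence $W_i$ tends to zero.

Suppose its limit is $W>0$. By item 3 of Lemma 3, the whole solution satisfies

$$
|x|_{\mathcal A}\ge\epsilon:=\min\{\varepsilon,\alpha_2^{-1}(W)\}.
$$

Every selected plan therefore has terminal cost at least $\underline\nu=\alpha^*(\epsilon)$. Along the solution, $L_C\ge c_C$ and $L_D\ge c_D$, where each constant is positive if the corresponding cost is positive definite, and zero otherwise.

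Take $a=b=1$ in (4). Then (5) and (6) give

$$
W_i-W_{i+1}\ge c_Cs_i+c_Dk_i+(1-\gamma^{-1})\min\{\underline\nu/2,\ d(p_i)\rho(\underline\nu/2)\}.
$$

The right side is a lower semicontinuous function of $p_i\in\mathcal T_c$, and it is positive where $d(p_i)>0$. Where $d(p_i)=0$, Lemma 2 leaves two cases:

- $T_c\le s_i\le\Delta_T$, and the hypothesis gives $c_C>0$;
- $N_c\le k_i\le\Delta_N$, and the hypothesis gives $c_D>0$.

The right side thus has a positive minimum on the compact set $\mathcal T_c$. This contradicts $W_i\ge0$. ∎

For a diagonal horizon of any length, $N_c\ge2$ and $T_c>h$ make both stage costs dispensable. For a rectangle, $\mathcal T_c\subset\mathcal R$ forces $N_c\le\Delta_N$ and $T_c\le\Delta_T$, so neither is dispensable.

**Corollary 1.** *For every staircase, the stability theorem of [1] becomes false if persistence is removed from (AS2) or from (AS3). This remains so if $\mathcal A$ is compact, Assumptions 1–3 hold, and every complete solution under the terminal feedback has persistent flows and jumps.*

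*Proof.* The free schedule allows $p_i\equiv(\Delta_T,0)$ and $p_i\equiv(0,1)$. Both have zero clearance. The corresponding data from Proposition 1, with the indicated nonzero stage cost, satisfy all the other hypotheses of that theorem. ∎

### B. The Worst-Case Convergence Rate

**Theorem 2.** *Given $\mathcal T$, $\mathcal T_c$, and $a,b>0$, let $d_*=\min_{p\in\mathcal T_c}d(p)$. For all admissible data with $L_C=L_D=0$ and terminal rates $a,b$, every MPC solution satisfies*

$$
\mathcal J^*(\xi_i)\le e^{-i\,d_*}\mathcal J^*(\xi_0).
$$

*For some such data and some $c>0$, there is an MPC solution with $\mathcal J^*(\xi_i)\ge c\,e^{-i\,d_*}\mathcal J^*(\xi_0)>0$ for all $i$.*

*Proof.* With zero stage costs, $\nu=\mathcal J^*(\xi_i)$ in Lemma 3, and (2) holds for every $\gamma$. Letting $\gamma\to\infty$ in (5), with $\|\omega\|\ge d(p_i)$, gives

$$
\mathcal J^*(\xi_{i+1})\le V(\phi(\omega))\le e^{-d(p_i)}\mathcal J^*(\xi_i).
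$$

For the lower bound, apply Proposition 1 to a minimizer of $d$ on $\mathcal T_c$. ∎

**Corollary 2.** *The exponent in Theorem 2 satisfies*

$$
d_*\le\min\left\{b(N_c-1),\ \frac{a\,t_0}{\lfloor J/N_c\rfloor},\ \frac{b\,J}{\lfloor t_0/T_c\rfloor}\right\}.
$$

*If $\mathcal T_c$ is a rectangle with $aT_c\ge bN_c$, then every diagonal with $h=b/a$ and $\mathcal T_c\subset\mathcal R$ attains the best possible value $d_*=b(N_c-1)$.*

*Proof.* Take $p=(0,N_c)$ and $q=(t_j,j)$ with $j\ge N_c$. In (4), we may use $\omega=(0,N_c-1)$, which gives the first bound. We may also use $\omega=(t_{j-N_c}-t_j,0)$. Averaging over $j=N_c,2N_c,\dots$ gives the second bound.

For $0\le i\le\lfloor t_0/T_c\rfloor$, let $j_i$ be the largest $j\le J$ with $t_j\ge iT_c$. Then $(iT_c,j_i)\in\mathcal T$. For $i\ge1$, use $p=(T_c,0)$, $q=(iT_c,j_i)$, and $\omega=(0,j_{i-1}-j_i)$. Averaging gives the third bound.

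On the diagonal with $h=b/a$, the values of $\|q\|$ differ by at most $b$. Hence $d(p)\ge\|p\|-b\ge b(N_c-1)$ on $\mathcal T_c$. ∎

In particular, for a fixed control horizon, $d_*\to0$ if $J\to\infty$ with $t_0$ fixed, or if $t_0\to\infty$ with $J$ fixed.

### C. Unrestricted Re-Optimization Times

For $p=(0,1)$, Proposition 1 uses a terminal feedback that must jump after an arbitrarily short flow but cannot jump earlier. Excluding this behavior changes the answer.

**Assumption 4.** There is $\tau_\circ>0$ such that, from each point of $X\setminus D_\kappa$, some solution to $\mathcal H_\kappa$ flows for $\tau_\circ$ seconds without jumping.

**Theorem 3.** *Under the free schedule, MPC is stabilizing for all admissible data that satisfy Assumption 4 and have $L_C$ positive definite if and only if $\mathcal T$ is strictly decreasing.*

*Proof. Sufficiency.* Let $h=\min_{1\le j\le J}(t_{j-1}-t_j)>0$. Properties (E) and (S), and inequality (10), follow as in Theorem 1. Suppose $W_i\to W>0$, and define $c_C,\underline\nu>0$ as in that proof.

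Consider a period with $k_i\ge1$, whose plan ends at $q=(t,j)$. Then $q-p_i\preceq(t_j,j-1)$. By Assumptions 2 and 4, we can choose $\phi$ in Lemma 3 with a domain containing

$$
\omega=(0,1)\qquad\text{or}\qquad\omega=(\min\{h,\tau_\circ\},0).
$$

In both cases $q-p_i+\omega\in\mathcal R$. By (5) and (6), the value decreases by at least $c_Cs_i+c$, for some $c>0$ independent of $i$. Since $k_i\le J$, every period satisfies

$$
W_i-W_{i+1}\ge c_Cs_i+ck_i/J.
$$

The sum of the right sides diverges by completeness, a contradiction.

*Necessity.* Suppose $t_{j-1}=t_j$ for some $1\le j\le J$. Use the construction in Proposition 1 with $p=(0,1)$, $q=(t_j,j)$, $r=q-p$, and $L_C=az/2$. Replace the route by $j-1$ jumps at $\tau=0$, followed by an unending flow with $\dot\tau=1-\tau$, $\tau\in[0,1]$. Keep the same rules for $z$.

The data remain admissible, and Assumption 4 now holds. Because $t_{j-1}=t_j$, the route leaves $\mathcal R$ immediately after $r$. A plan without an initial lap therefore costs at least $zG(r)$, which exceeds (9). Hence (7) holds with $d(p)=0$. ∎

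## VI. Examples

### A. Switched Linear Plant (revisited)

The plant in Proposition 1 depends on the horizon. The fixed plant of Example 1 shows that the obstruction also occurs in a linear-quadratic problem. Its behavior resembles Fuller's chattering [16], although every plan has at most $N$ switches.

**Proposition 2.** *Consider the data of Example 1.*

1. *If $\mathcal T$ is strictly decreasing, then MPC is stabilizing under the free schedule. There is also a constant $K$ such that every MPC solution with $z(0,0)\ne0$ has at most $K(1+t)$ jumps in any window of $t$ seconds.*
2. *Let $\mathcal T$ be a rectangle with $N\ge3$, and apply at most $N-2$ jumps from each plan. Then every MPC solution starting in the open set*
$$
z_0,z_1,z_2>0,\qquad (z_1+z_2)/z_0<\min\{1,T\}/6
$$
*is Zeno and does not converge to $\mathcal A$, whichever optimal plans are selected.*

*Proof of item 1.* Stability follows from Example 2 and Theorem 3. By (3), the terminal cost $\nu$ of an optimal plan from $\xi$ satisfies

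$$
e^{-3t_0}V(\xi)\le\nu\le\mathcal J^*(\xi)\le V(\xi).
$$

Use (5) with $\omega=(h,0)$, where $h$ is as in the proof of Theorem 3. Each period containing a jump multiplies $\mathcal J^*$ by at most $1-c$, where $c=\frac12(1-e^{-h})e^{-3t_0}$.

On the other hand, over $t$ seconds $\mathcal J^*$ retains at least the fraction $e^{-3(t+t_0)}$ of its value. Allowing for two partial periods, the window contains at most $J(2+3(t+t_0)/c)$ jumps.

*Proof of item 2.* Set $\eta_i=z_i/z_0$ for $i=1,2$. Then $\dot\eta_i=-1$ in mode $i$, and $\dot\eta_i=0$ otherwise. We regard $\eta_1,\eta_2$ as two queues sharing a server, with mode $0$ as idling. Let $M=\eta_1(0)+\eta_2(0)<\min\{1,T\}/6$.

By (3), continuing a flow strictly reduces the cost, so optimal plans end at $t=T$. Since $z_0(t)=e^{-t}z_0(0)$, they minimize

$$
F=\int_0^Te^{-2t}|\eta(t)|^2\,dt+2e^{-2T}|\eta(T)|^2
$$

over switching signals with at most $N$ jumps. The *reference plan* empties queue 1, empties queue 2, and then idles. It uses at most three jumps and has $F\le\int_0^M(M-t)^2dt=M^3/3$.

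Fix an optimal plan.

*Step 1: The plan contains a jump into mode $0$.* Otherwise, it idles on some initial interval $[0,\theta]$ and serves thereafter. If $\theta\ge M$, the reference plan is strictly better. If $\theta<M$, then $\eta_1+\eta_2\le-2M$ on $[4M,5M]$, and

$$
F\ge2M^3e^{-10M}\ge2e^{-5/3}M^3>M^3/3.
$$

*Step 2: The plan does not idle before a queue is empty.* Delete all idle time and all service given to a nonpositive queue. Keep the order of the remaining service, and idle at the end. By Step 1, this does not increase the number of jumps.

The remaining service occurs no later than before, so the new trajectory satisfies

$$
0\le\tilde\eta_i(t)\le\max\{\eta_i(t),0\}.
$$

Optimality and continuity force $\eta=\tilde\eta$. Thus the plan serves without pause up to some $t_*\le M$ and then idles.

Comparison with the reference plan gives $t_*>0$. Some queue is empty at $t_*$, since otherwise prolonging the last service would reduce $F$.

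*Step 3: No queue empties before jump $N-1$.* Let $(s,k)$ be the first hybrid time at which a queue is empty, say queue 1. Mode 1 is active on an interval ending at $(s,k)$, and $\bar\eta=\eta_2(s)>0$.

Suppose $k\le N-2$. Emptying queue 2 and then idling uses two more jumps and minimizes $|\eta|$ pointwise after $s$. This continuation therefore gives an optimal plan.

Now advance both of these jumps by a small $\epsilon>0$. This increases $\eta_1^2$ by at most $\epsilon^2$. It never increases $\eta_2^2$, and decreases it by at least $\bar\eta\epsilon/2$ on $[s,s+\bar\eta/2]$. Hence $F$ decreases for small $\epsilon$, a contradiction.

*Step 4: The closed loop.* By Steps 2 and 3, both queues stay positive on the applied part of the plan, while their sum decreases at unit rate. The next optimization therefore starts in the same open set. By induction, $t<M$ along the entire MPC solution. Being complete, the solution is Zeno. Finally, $|z|\ge z_0\ge e^{-1/6}z_0(0)$ throughout. ∎

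### B. The Margin and the Terminal Distance

The next examples show that the sufficiency part of Theorem 1 needs both $\gamma>1$ and Assumption 3. Take $X=S=\mathbb R^2$, $\mathcal A=\{0\}$, $L_C=|x|^2$, and $L_D=0$. The input may trigger the jump $g(x)=(x_1/2,x_2)$ at any time, and $\kappa$ never does so. Start with $x_1x_2\ne0$.

**Example 3 (No Margin).** Let $\dot x=-x$ and $V=|x|^2/2$. Assumptions 1–3 hold, except that $\gamma=1$. Every plan costs at least $(4^{-J}x_1^2+x_2^2)/2$, with equality exactly when it makes $J$ jumps at $t=0$. For any pair of horizons, the choice $p_i=(0,N_c)$ thus leaves $x_2$ constant.

**Example 4 (Finite-Time Convergence).** Let $\dot x=-x/\sqrt{|x|}$, extended by zero at the origin, and let $V=|x|^{5/2}$. Assumption 2 holds with $\gamma=5/2$ and $\rho(v)=v^{4/5}$.

Flows preserve the direction of $x$ and reduce $\sqrt{|x|}$ at a constant rate. Jumps multiply $\sqrt{|x|}$ by a factor below one that depends only on the direction. Moving a later jump to $t=0$ therefore lowers the cost, so optimal plans exist and make all their jumps at $t=0$.

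Such a plan with $k$ jumps costs at least $\frac25|g^k(x)|^{5/2}$, with equality if it reaches the origin. In particular, $\mathcal J^*$ is positive definite. If $t_{N_c}>0$ and $2\sqrt{|x|}\le t_{N_c}$, equality is attainable with $k=N_c$. Every optimal plan then begins with at least $N_c$ jumps, and the choice $p_i=(0,N_c)$ again leaves $x_2$ constant.

## VII. Conclusion

Under Assumptions 1–3, the tread and riser of the prediction horizon determine which control horizons make persistence assumptions unnecessary. With zero stage costs and exponential terminal decrease, the clearance gives the exact worst-case rate. These results separate the two standard horizons: a diagonal can replace a missing stage cost, while a rectangle can fail even for a switched linear plant with commuting Hurwitz modes. The conditions are worst-case, so an individual plant may be stabilized by horizons that violate them. Exact rates with nonzero stage costs remain open.

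## Appendix: Existence of Optimal Plans in Proposition 1

Let $F(x)$ be the convex hull of the finitely many velocities allowed at $x$. This map is locally bounded and has closed graph. For such a convex-valued map, a uniform limit of solutions to $\dot x\in F(x)$ on a compact interval is again a solution [17, Section 1.4].

Taking the convex hull adds no trajectories. Where $(\tau,m)\ne(0,0)$, only the route velocity is allowed. Almost everywhere on the set of times with $(\tau,m)=(0,0)$, we have $\dot\tau=0$, so the route velocity has weight zero there. Two loop velocities coexist only when $k=0$ and $\lambda\in\{0,s/2\}$. Both have $\dot\lambda=1$, whereas $\dot\lambda=0$ almost everywhere on a level set of $\lambda$. Thus a single allowed velocity is used at almost every time. The corresponding input is determined by the state and is measurable.

Take a minimizing sequence of plans from a given state. Their domains lie in the compact set $\mathcal R$, so they are uniformly bounded and uniformly Lipschitz during flows. Pass to a subsequence with the same number of jumps, the same jump inputs, and convergent jump and terminal times. Extend each flow segment by constants outside its interval. By the Arzelà–Ascoli theorem, the segments converge uniformly along a further subsequence.

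The limit is a plan, by the preceding paragraphs, closedness of $D$, $X$, and $\mathcal T$, and continuity of $g$. All costs are continuous functions of $z$ alone, so the costs converge and the limit is optimal. The same argument applies to the modified route in Theorem 3. ∎
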